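# Few Blocks, Full Memory: XNL-completeness of Sokoban and Pull?-kF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-moving puzzle with $n$ squares and $b$ movable blocks has at most $n^{b+1}$ configurations. We prove that all but a constant number of the blocks can serve as rewritable memory of essentially full capacity. This holds for Sokoban, and for reaching a goal by pulling at any strength without gravity, either with optional pulls among fixed blocks or thin walls, or with forced pulls among thin walls. Each of these problems is XNL-complete when parameterized by $b$. For fixed $b$, and with no complexity assumption, shortest solutions can have $n^{b-O(1)}$ moves, and the nondeterministic space complexity is $(b\pm O(1))\log_2 n$ bits. Under SETH, deciding whether the goal is reachable takes $n^{b-O(1)}$ time. On run-length encoded boards, the problems are PSPACE-complete with a constant number of movable blocks.

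## 1 Introduction

In *motion planning among movable obstacles*, a single robot must rearrange its surroundings to complete a task. Wilfong [17] began the subject by giving a polynomial-time algorithm for one movable obstacle and hardness results for arbitrarily many. Later work simplified the model to unit blocks on a grid. Sokoban, where the agent pushes one block at a time and must cover a set of target squares, is PSPACE-complete [5]. So is reaching a goal square by pushing [3, 13]. For reaching a goal by *pulling*, Ritt [15] proved NP-hardness and Ani et al. [1] proved PSPACE-completeness; for the storage version, see [14].

These reductions use many small gadgets, in which each block holds a constant amount of information. They leave open the range between Wilfong's two results, where the board is large and the obstacles are few. With $n$ squares and $b$ movable blocks, exhaustive search considers about $n^b$ configurations. One might expect most of them to be irrelevant, because a block can only hinder the agent, and the agent can move only blocks next to it. We show that this expectation is false.

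We use the notation of [1]:

1. **Optional or forced pulls.** When the agent steps directly away from an adjacent block, the block may follow it (Pull?) or must follow it (Pull!).
2. **Strength.** Up to $k$ blocks in an unbroken line follow at once, where $k\ge1$ or $k=*$ (unlimited).
3. **Obstacles.** The board has fixed blocks (F) or thin walls between squares (W). Four thin walls can replace a fixed block.

We do not consider gravity. The *covered problems* are **Pull?-kF, Pull?-kW and Pull!-kW for every strength $k$, and Sokoban**. Table 1 summarizes our results. All lower bounds hold on boards of constant height.

| Question | Easy upper bound | Our lower bound | Assumption |
|---|---|---|---|
| Complexity with parameter $b$ | in XNL | XNL-hard | none |
| Worst shortest solution, fixed $b$ | $n^{b+1}$ | $\Omega(n^{b-c})$ | none |
| Nondeterministic space, fixed $b$ | $(b+c)\log_2 n$ bits | $(b-c)\log_2 n$ bits | none |
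| Time for reaching a goal, fixed $b$ | $n^{b+c}$ | $n^{b-c}$ | SETH |
| Run-length encoded board, $c$ blocks | in PSPACE | PSPACE-hard | none |

**Table 1.** Results for the covered problems. Each $c$ is an absolute constant.

We know of no earlier published classification of these puzzles by the number of blocks. In related models, coordinated motion of independent robots on a rectangular grid is fixed-parameter tractable in the number of robots [7]. Ricochet Robots is W[SAT]-hard in that parameter [11], and independent set reconfiguration on general graphs is XL-complete in the number of tokens [4]. In those models every piece moves on its own. Our unconditional space bound is in the tradition of the gradually intractable problems of Kasai and Iwata [12].

Our reduction builds a *delay-line memory*, an idea from early electronic computers. Blocks circulate on a closed track, and the gaps between them store numbers. Each trip of the agent along the track advances each block by at most one stage. A cheating agent can therefore make blocks late but never early, so one checksum detects every error. Only a constant number of further blocks are needed to operate this memory and to read the input, which is written in the shape of the walls.

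Section 2 builds a finite control in the gadget framework [6], using the self-closing door of [1, 2]. Section 3 builds the memory and the input tape. Section 4 assembles them and proves the results in Table 1.

## 2 A Constant Number of Blocks Simulate a Finite Control

From now on, "block" means movable block. Claims about what the agent *cannot* do are proved for optional pulls of unlimited strength, and concern plays that eventually reach the goal.

Claims about what it *can* do are proved by giving an *intended play*. In intended plays no two blocks are ever adjacent. With the thin-wall modification below, intended plays also never decline a pull. They are therefore legal in all covered pulling problems.

We repeatedly use one fact, valid at every strength:

> (∗) A block moves from square $z$ to the adjacent square $z+e$ only if neither $z+e$ nor $z+2e$ is fixed.

Gadgets are joined by hallways of width 1. By (∗), no block can enter a square where a hallway bends. Every hallway leaving a gadget bends before it meets anything else, so blocks stay in their own gadgets.

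### 2.1 Tracks

A *track* is a directed hallway whose turns are made of the four *corners* in Figure 1, rotated or reflected as needed. Corners are at least 8 squares apart, as are nonconsecutive straight segments. The turning square of a corner is its *seat*.

```
          R               P               A               B
  4   # # # . # #     # # # . # #     # # # . # #     # # # . # #
  3   # # # . # #     # # # . # #     # # # . # #     # # o . # #
  2   # # # . # #     # # # . # #     # # # . # #     # # o . # #
  1   # # # . o #     # # # . # #     # # # . # #     # # # . o #
  0   . . . s o #     . . . s o #     . . . s o #     . . . s o #
 -1   # # # # # #     # # # # o #     # # o o o #     # # # o o #
 -2   # # # # # #     # # # # o #     # # # # # #     # # # # # #
```

**Figure 1.** The track (`.`) comes from the west, turns at the seat `s` $=(0,0)$, and leaves to the north. Squares `o` are empty but off the track, and squares `#` are fixed. The hallway leaving a P corner to the south is a *port*.

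A block on any track square locally separates the squares *behind* it from the squares *ahead* of it. On the seat of a P corner, it also separates the port from both.

**Lemma 2.1.** *A block on a track stays on the track, and never moves backward onto an R or P seat. It moves forward only when the agent is ahead of it, and backward only when the agent is behind it. A move leaves the agent on the same side, with three exceptions:*

1. *a forward move onto a P seat leaves the agent in the port;*
2. *a forward move onto an A seat leaves the agent behind;*
3. *a backward move onto a B seat leaves the agent ahead.*

*Proof.* Whenever a step leads from a track square to an `o` square, the next square in that direction is fixed. So (∗) keeps blocks on the track. A backward move onto a seat needs $(0,-1)$, which is fixed in R and P.

When a block moves from $z$ to $z+e$, the agent starts on the side containing $z+e$ and ends on the side containing $z+2e$. These sides agree unless $z+e$ is a seat. In that case $z+2e$ is $(1,0)$ for a forward move and $(0,-1)$ for a backward move. With the seat occupied, the `o` squares are ahead in R and B, behind in A, and in the port in P. ∎

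Intended plays use the corners as follows.

- At R or B, the agent pulls the block onto the seat, walks through $(1,1)$ to $(0,1)$, and continues pulling.
- At A, it pulls the block onto the seat, walks through row $-1$ to $(-1,0)$, and leaves westward. The block stays on the seat.
- At B, it can leave the block on $(0,1)$ by stepping through the alcove $(-1,2),(-1,3)$. Arriving later from behind, it passes the block by pulling it onto the seat and walking around. It then pulls the block back to $(0,1)$ and leaves through the alcove.

**Forced pulls.** The step from $(-1,0)$ to $(-2,0)$ at an A corner is the only declined pull in this paper. When thin walls are available, we make $(-1,1)$ and $(-2,1)$ empty and put a wall between $(-1,1)$ and $(0,1)$. The agent avoids that step by walking through the two new squares. Lemma 2.1 is unaffected.

### 2.2 The Self-Closing Door

The *3-port self-closing door* [1, 2] has a directed tunnel and an opening port. Visiting the opening port opens the tunnel, and traversing the tunnel closes it. We build it from the three gadgets in Figure 2.

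One-way gadgets for pulling go back to Ritt [15]. The way we combine the other two is modeled on the toggles and the trapping OR vertex of [1].

```
    diode            switch              guard
                                      0 1 2 3 4 5
                   # # N # E #      # # O # # I # #
 # ^ # v # #       # # . # . #      # . . t . u . #
 # . @ s o #       # . @ . . #      # . . . . # . #
 # # o o o #       # . # . # #      # . # # # # . #
 # # # # # #       # W # S # #      # . . . . . . #
                                    # # # # # # # #
```

**Figure 2.** Helper gadgets in their initial states. The blocks are `@`, `t` and `u`.

**Diode.** The diode is an unmodified A corner holding one block, with entrance `v` and exit `^`. By Lemma 2.1, an agent on the exit side of the block never gets to the entrance side. In the other direction, the agent pulls the block onto the seat, walks around, and pulls it back while leaving. This restores the diode. We write $\Rightarrow$ for a hallway containing a diode.

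**Switch.** We always connect $N$ only to the exit of a diode, and $S$ only to the entrance of a diode. The switch is *closed* as drawn: $S$ and $E$ are joined and $N$ is cut off. It is *open* when the block is one square to the east: then $N$ and $W$ are joined and $S$ is cut off. The pull that opens it leaves the agent in the $E$ hallway, and the pull that closes it leaves the agent in the $W$ hallway.

Fact (∗) permits two other moves.

- Pulling the block north from the closed position traps the agent forever between the block and a diode.
- Pulling it south from the open position never happens. The agent can enter the $S$ hallway only through the closed switch, which stays closed while the agent is there.

So the switch is always open or closed, and always separates $\{N,W\}$ from $\{S,E\}$.

**Guard.** The guard has an outer hallway $O$ and an inner hallway $I$. We describe its state by the columns of $t$ and $u$, initially $(2,4)$.

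To pass inward, the agent pulls $t$ to column 1, uses the row below to reach column 3, and pulls $u$ to column 3. It then reaches $I$ by the long way around through column 5. To return, it pulls $u$ to column 4, walks around, pulls $t$ to column 2, and leaves by $O$.

Call the guard *locked* if it is in state $(2,4)$, or if $u$ is in the inner hallway.

**Lemma 2.2.** *An agent that comes to a locked guard from the inner side cannot pass, and leaves it locked. If the agent enters a locked guard from the outer side, and its first return to that side is through the guard, then the guard is locked on that return.*

*Proof.* Once $u$ is in the inner hallway it blocks that hallway forever, because the square below its initial position is fixed. In state $(2,4)$, pulling $u$ into that hallway is the only pull available from the inner side. This proves the first claim.

For the second claim, we may assume that $u$ stays in its row. By (∗), no block moves south or into column 0 or 5. The agent needs an empty square to step into, so horizontal pulls lead only among the states $(2,4)$, $(1,4)$ and $(1,3)$. In the last two, $t$ blocks $O$. Hence the agent is in the outer hallway only in state $(2,4)$. In particular, it never pulls $t$ north. ∎

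**Door.** Take two closed switches $X,Z$ and four hallway junctions $H,K,Y,Y'$. Connect them as follows, where a dash is a plain hallway.

```
in ⇒ X.N        X.W — H        H ⇒ Z.N        Z.W ⇒ out
X.E — K — Z.E         X.S ⇒ Y ⇒ K         Z.S ⇒ Y' ⇒ K
H — guard — Y         opening port — guard — Y'
```

The inner sides of the guards face $Y$ and $Y'$.

This network is planar. The cycle through $H,X,K,Z$ has $X.N$ and $X.S$ on opposite sides, and has $Z.S$ and $Z.W$ on the same side. Reflect the switches so that, of these four, only $X.S$ is inside the cycle. Put $Y$ inside, and put $Y'$ outside, next to $K$ and $Z.S$. All three external connections then lie on the outer face.

**Lemma 2.3.** *This network simulates a 3-port self-closing door that is initially closed. An intended opening followed by an intended traversal restores all its blocks.*

*Proof.* To open the door, the agent goes through $Y'$ to $K$, opens $X$, and returns through $Z.S$ and $Y'$.

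To traverse the door, it passes $X$, closing it. It goes through $H$ and $Y$ to $K$ and opens $Z$. It returns through $X.S$ and $Y$ to $H$, and passes $Z$, closing it. This restores every block.

For the converse, call the part on the inner side of the guards the *core*. The switches separate the core from everything else. By Lemma 2.2 and induction, both guards are locked whenever the agent is outside the core and the guards, and the agent leaves the core by the guard it entered. So it never travels between the opening port and the tunnel. The diodes prevent it from traversing the tunnel backward.

A switch can be opened only from $K$, and the agent can leave $K$ only through the $S$ hallway of a closed switch. So at least one switch is closed whenever the agent is outside the core.

A traversal ends by passing the open switch $Z$, after which the agent cannot go back to $H$. Thus $X$ is closed after each traversal, as it is initially. While $X$ is closed, an agent coming from *in* cannot reach $H$. Each traversal therefore needs a new visit to the opening port. ∎

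### 2.3 Programs

We use one known simulation.

**Lemma 2.4** ([1, Appendix A]; see also [2]). *A fixed planar system of initially closed 3-port self-closing doors simulates a crossover of two hallways.*

By omitting any opening that it does not use, the agent can make each crossing so that all these doors are closed afterward.

Suppose we have finitely many other gadgets with ports. A *visit* $p\to q$ means that the agent enters one of them by port $p$, moves inside it, and leaves by port $q$, while its other ports are dead ends. A *program* is a finite directed graph with a start node and an accepting node, in which each edge is unlabeled or labeled by a visit.

**Lemma 2.5.** *For every program there is a planar control, of size depending only on the program and the number of ports, with the following property. Once the control is attached to the ports, the agent can reach the accepting node exactly when it can perform, in order, the visits on some path from the start node to the accepting node. Every successful play performs the visits of such a path. The intended play restores all blocks of the control.*

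*Proof.* Nodes become hallway junctions, and unlabeled edges become diodes. An edge from $v$ to $v'$ labeled $p\to q$ gets its own door $D$. We connect
$$v\Rightarrow(\text{opening port of }D)\Rightarrow p,$$
and let the tunnel of $D$ lead from $q$ to $v'$. Crossings are removed by Lemma 2.4.

By induction, all edge doors are closed when the agent is at a node. After it commits to a labeled edge, at most that edge's door is open. Its only way onward is to complete the visit and traverse that door, which closes it. The last claim follows from Lemma 2.3. ∎

## 3 A Ring with $m+2$ Blocks Stores $m$ Numbers

### 3.1 Ring Gadget

Fix a word $w\in\{0,1\}^\ell$. A *line* for $w$ is a track shaped like a square wave with $\ell$ periods, called *stages*. The four corners of stage $j$ are, in order,
$$\mathrm{R,R,R,A}\ \text{ if } w_j=0,\qquad\qquad \mathrm{R,B,R,A}\ \text{ if } w_j=1.$$

A *station* is a constant-size track with five P corners, whose other corners are all R. A *ring* is a closed track made of a line, a station, a second copy of the line, and a second station. We put the P corners at convex turns, so all ten ports lead outside.

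A ring holds $m+2$ blocks and is used in *passes*. In each pass one line is the *source* and the other is the *target*. We number the ports so that the forward order around the ring is
$$4',\ 5',\ \text{source},\ 1,\ 2,\ 3,\ 4,\ 5,\ \text{target},\ 1',\ 2',\ 3'.$$
"Seat $p$" means the seat of port $p$. After each pass, the two lines exchange roles, as do the primed and unprimed numbers. We use five operations.

| Operation | Visits, in order |
|---|---|
| source sweep | $1\to5'$ |
| target sweep | $1'\to5$ |
| probe | $1\to1,\ \ 4'\to1$ |
| transfer | $4\to4,\ \ 5\to5,\ \ 2\to4,\ \ 1\to1,\ \ 2\to2,\ \ 3\to3$ |
| audit | $4'\to2$ |

A pass is a sequence of sweeps, probes and exactly $m$ transfers, followed by an audit.

**Intended play.** Between operations, seats $3$ and $3'$ each hold a block. Call the A seat of stage $j$ *position $j$* of its line, and call the preceding seat $5$ or $5'$ position 0.

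In a sweep, the agent meets the blocks of one line from front to back. It pulls each to the next position, which puts the agent behind that block. This is possible whenever position $\ell$ is empty.

A transfer is performed when position $\ell$ of the source is occupied and seat 5 is empty. Its first two visits move the block on seat 3 to seat 4 and then to seat 5. The third visit is a walk. The last three move the block in position $\ell$ to seats 1, 2 and 3 in turn.

The audit is a walk through the emptied source.

**Arbitrary play.** Call the ring *ready* if:

- one block lies strictly between seats $2$ and $4$;
- one block, the *plug*, lies strictly between seats $2'$ and $4'$;
- the other $m$ blocks lie strictly between seats $4'$ and $1$.

Moving a block onto seat $p$ confines the agent to port $p$. So this happens at most once per visit, and only in a visit that exits at $p$.

No visit of a pass exits at $2'$ or $4'$. Hence the plug stays between these seats, where Lemma 2.1 shows that the agent cannot pass it. We may therefore cut the ring at the plug and treat it as a linear track. The agent's side of any other block is determined by the port where the visit begins, and changes only through the exceptions in Lemma 2.1.

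**Lemma 3.1.** *Suppose a pass begins with the ring ready, and no block moves backward onto a B seat during its audit. Let $z_0,z_1,\dots,z_m$ be the blocks other than the plug, from front to back. For $1\le j\le m$, block $z_j$ first reaches seat 2 during transfer $j$, and $z_{j-1}$ first reaches seat 4 during transfer $j$. Afterward the ring is ready for the next pass.*

*Proof.* In the audit the agent starts behind all these blocks and stays behind them. It reaches port 2, so all of them were already strictly beyond seat 2.

Thus each of $z_1,\dots,z_m$ moved onto seat 2 before the audit. Only $m$ visits before the audit exit at port 2, one in each transfer. Blocks keep their order, so $z_j$ moves onto seat 2 exactly once, in transfer $j$.

Consider the visit $2\to4$ of transfer $j$. Block $z_{j-1}$ is then strictly beyond seat 2. For $j=1$ this follows from readiness. For $j>1$, the block is not on that seat, since the agent enters there. Nor is it behind the seat, since it would then have to move onto the seat a second time.

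So the agent starts this visit behind $z_{j-1}$. The station has no B corner and the agent reaches port 4, so $z_{j-1}$ is already strictly beyond seat 4. Before transfer $j$, no visit has exited at port 4 since $z_{j-1}$ reached seat 2 (or, for $j=1$, since the pass began). Hence $z_{j-1}$ first reaches seat 4 in transfer $j$.

Finally, no visit exits at port 4 after $z_m$ reaches seat 2, and no visit exits at $1'$. So $z_m$ ends strictly between seats 2 and 4, and $z_0,\dots,z_{m-1}$ end strictly between seats $4$ and $1'$. ∎

### 3.2 Memory Ring

A *memory ring* has $w=0^\ell$ with $\ell>m2^\beta$, and so has no B corners. It stores a vector in $\{1,\dots,2^\beta\}^m$. For such a vector $h$, define its prefix sums and its *checksum* by
$$\bar h_j=h_1+\dots+h_j,\qquad \sigma(h)=\bar h_1+\dots+\bar h_m .$$
The ring *holds* $h$ if its blocks are on seats $3$ and $3'$ and in positions $\ell-\bar h_1,\dots,\ell-\bar h_m$ of the source. Such a ring is ready.

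The following pass *reads* $g$ and *writes* $h$:

1. For $j=1,\dots,m$: do $g_j$ source sweeps, then $h_j$ target sweeps, then a transfer.
2. Do $\ell-\bar h_m$ target sweeps, then the audit.

**Lemma 3.2.** *If the ring holds $g$, the intended play completes this pass and leaves the ring holding $h$. Conversely, consider any sequence of completed passes of this form, and regard the vector held initially as having been written first. If a pass reads $g$, the vector written just before it is $f$, and $\sigma(g)=\sigma(f)$, then $g=f$.*

*Proof.* In the intended play, block $z_j$ reaches position $\ell$ after exactly $\bar g_j$ source sweeps. It is transferred before the next source sweep. Since $h_j\ge1$, seat 5 is empty at that time. The block put on seat 5 in transfer $j$ then receives $\ell-\bar h_j$ target sweeps, as required.

For the converse, Lemma 3.1 applies to every pass by induction. Consider the block $z_j$ of the pass that reads $g$. It left the other station no earlier than transfer $j$ of the previous pass, and it reaches seat 2 in transfer $j$ of this pass. In between, it moves forward onto each of the $\ell$ A seats of its line.

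Each such move takes the agent from ahead of $z_j$ to behind it. With no B corner, the agent cannot change sides in the other direction during a visit. So each such move uses a separate visit, which enters ahead of the line and exits behind it.

In the previous pass, the only such visits are the target sweeps, of which $\ell-\bar f_j$ follow transfer $j$. In this pass, the only such visits are the source sweeps, of which $\bar g_j$ precede transfer $j$. Therefore
$$(\ell-\bar f_j)+\bar g_j\ge\ell,\qquad\text{that is,}\qquad \bar g_j\ge\bar f_j .$$
The same holds in the first pass, because $z_j$ starts with $\bar f_j$ A seats ahead of it. If $\sigma(g)=\sigma(f)$, all $m$ inequalities are equalities, so $g=f$. ∎

### 3.3 Tape Ring

We also need to read the input and to count exactly, using only a constant number of blocks.

Let $a_1\cdots a_L$ be a string over $\{0,1,\sqcup,\dashv\}$ in which $\dashv$ occurs exactly once, at the end. Encode the four symbols as
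$$110001,\qquad101001,\qquad100101,\qquad100011,$$
and let $w$ be the resulting word, of length $\ell=6L$. A *tape ring* is a ring for $w$ with $m=1$. Its three blocks start on seats $3$, $3'$ and $5'$.

To *read* a symbol, the control guesses it and performs one *round* for each bit of its code. A round consists of a probe if the bit is 1, followed in either case by a source sweep. After reading $\dashv$, the control ends the pass with a transfer and an audit.

**Lemma 3.3.** *The agent can complete a sequence of reads if and only if the guessed symbols form a prefix of $(a_1\cdots a_L)^\infty$.*

*Proof.* Call the block $z_1$ of the current pass the *runner*, and number the rounds from the start of the pass.

Suppose the guesses are right. In the intended play, the runner starts round $t$ in position $t-1$. If the round has a probe, then stage $t$ has a B corner. The first visit of the probe leaves the runner just beyond that corner's seat, and the second visit passes it there. The sweep takes it to position $t$. The final transfer sets up the next pass.

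For the converse, assume inductively that the pass starts ready, with the runner not beyond seat $5'$. Let the *level* be the number of A seats that the runner has reached in this pass. We make three observations about rounds $t\le\ell$.

**(i) The level rises only during sweeps, and by at most one in each.** After the runner moves forward onto an A seat, the agent is behind it. The preceding R corner keeps the runner from going back to any B seat. So the agent stays behind for the rest of the visit, which must exit at $5'$.

**(ii) A probe in round $t$ uses the B corner of some stage $p\le t$, and the level is then $p-1$.** By (i), the runner has not reached the A seat of stage $t$, so it lies between ports $4'$ and $1$. The visit $4'\to1$ must pass it from behind, which requires a backward move onto a B seat. The runner has reached all earlier A seats. It has not reached the next one, because an R corner lies in between.

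**(iii) If probes in rounds $t<t'$ use stages $p$ and $p'$, then $0<p'-p\le t'-t$.** The upper bound follows from (i) and (ii). For the lower bound, the sweep in round $t$ must pass the runner from ahead, and so moves it onto an A seat. The first R corner of stage $p$ excludes earlier stages. So the level becomes at least $p$.

Now suppose that the first $i<L$ symbols were guessed correctly, and that each probe so far used the stage equal to its round number. The next read has probes in rounds $6i+1$, $t$ and $6i+6$, where $t$ encodes the guess.

By (ii) and (iii), these probes use three increasing stages among $6i+1,\dots,6i+6$. Only three of these stages have B corners, namely $6i+1$, $p$ and $6i+6$, where $p$ encodes $a_{i+1}$. Applying (iii) to the first two probes gives $p\le t$. Applying it to the last two gives $p\ge t$. So the guess is correct, and the induction on $i$ continues.

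The pass therefore reads exactly $a_1\cdots a_L$. After the last sweep, the runner cannot return to a B seat. Block $z_0$ never gets beyond seat 5, because moving it onto that seat ends a visit and no visit of this pass enters ahead of that seat. So no B corner is used during the audit. By Lemma 3.1 the next pass starts ready, with $z_0$ as a runner satisfying our assumption. ∎

## 4 Pull?-kF, Pull?-kW, Pull!-kW and Sokoban are XNL-complete

### 4.1 Simulating a Machine

A *standard machine* is a nondeterministic Turing machine with three tapes:

- a read-only binary input $x$;
- a *main tape* of a given number $s$ of bits, initially zero, with end markers;
- an auxiliary tape on which it uses $O(\log(|x|+s))$ cells.

**Theorem 4.1.** *For every standard machine $M$ there is a constant $c_M$ such that the following holds for each covered problem. Given $x$ and integers $m,\beta\ge1$, one can construct a board with*

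- *exactly $m+c_M$ blocks,*
- *height $O(1)$, and*
- *width $O(|x|+m2^\beta)$,*

*which is solvable if and only if $M$ accepts $x$ with a main tape of $m\beta$ bits. Every solution has at least as many pulls (in Sokoban, pushes) as the shortest accepting computation has steps. The construction takes space $O(\log(|x|+m2^\beta))$. All hidden constants depend only on $M$.*

*Proof.* We first treat the pulling problems. Let $a_1\cdots a_L$ consist of a binary encoding of $(x,m,\beta)$, then $m2^\beta$ blanks, then $\dashv$. We use a constant number of tape rings for this string. We also use one memory ring with $m+2$ blocks and $\ell=6L$, initially holding $(1,\dots,1)$.

**Logarithmic workspace.** By Lemma 3.3, each tape ring gives the program a head that moves right on a cyclic copy of the string. A head moves left by moving right $L-1$ times, which a spare head can count.

So the program can act as any two-way multihead finite automaton. Such automata simulate, step by step, machines with $O(\log L)$ bits of workspace [9]. We may therefore describe the program as a nondeterministic logspace procedure that also issues operations to the memory ring. The program depends only on $M$.

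**Simulating a step.** Cut the main tape into $m$ words of $\beta$ bits, and represent a word of value $v$ by the number $v+1$. In its workspace the program keeps the state of $M$, its head positions, its auxiliary tape, and the checksum of the last vector written. That checksum is at most $m^22^\beta\le L^2$.

Each step of $M$ takes one pass. For $j=1,\dots,m$, the program guesses $g_j$. If the main head is in word $j$, it chooses a transition of $M$ consistent with $g_j$ and lets $h_j$ be the updated word. Otherwise it sets $h_j=g_j$. It issues the operations of Section 3.2 as it goes, and accumulates $\sigma(g)$ and $\sigma(h)$.

After the audit, the program rejects unless $\sigma(g)$ equals the stored checksum. Otherwise it stores $\sigma(h)$ and updates the rest of the configuration of $M$. By Lemma 3.2, the passes that the agent can complete without rejection are exactly the legal steps of $M$.

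When $M$ accepts, the program uses further passes to write $(1,\dots,1)$ and to make the number of passes even. It also advances every tape ring to the end of an even-numbered pass. It then goes to its accepting node, where we put the goal.

By Lemma 2.5, the goal is reachable exactly when $M$ accepts. Each simulated step contains a pull, by Lemma 3.1. The intended play ends with the same squares occupied as at the start.

**Layout.** Draw each ring with one line running east, the other running west below it, and the stations at the two ends. Stack the rings vertically. Lead the five eastern ports of each ring to the west end by hallways above that ring, and put the control at the west end.

The board then consists of two end pieces of constant size and $\ell$ slabs of constant size. Slab $j$ is determined by $w_j$, by $w_{\ell+1-j}$, and by whether it contains a memory block, where $w$ is the word of the tape rings. This gives the bounds on size and on construction space.

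**Start corridor.** In all versions we add a straight dead-end corridor of three squares $q_0,q_1,q_2$, with a *marker* block on its end square $q_0$. The corridor bends at $q_2$ and leads only to a diode, whose exit is the start node. In the pulling problems the agent starts on $q_1$. The intended play begins by pulling the marker to $q_1$.

**Sokoban.** Let $C$ be the initial set of occupied squares, and let $C'$ be $C$ with the marker moved to $q_1$. The Sokoban instance uses the fixed-block board, with blocks on $C'$, targets $C$, and the agent on the goal square. A Sokoban play is exactly a Pull?-1F play run backward. If $M$ accepts, reversing the intended play therefore solves this instance.

Conversely, reverse a Sokoban solution. We get a pulling play that starts with blocks on $C$ and the agent on some square, moves the marker, and ends at the goal. The corridor cannot be reached from the exit side of its diode's block. So the agent started on the entrance side of that block, on a square reachable from $q_1$ without any pull. This gives a solution of the Pull?-1F instance with as many pulls as the Sokoban solution has pushes. ∎

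### 4.2 Proof of XNL-completeness

XNL is the class of parameterized problems whose instances $(x,\kappa)$ can be decided nondeterministically in space $f(\kappa)\log|x|$, for some computable $f$. We use parameterized logspace reductions, which take space $f(\kappa)+O(\log|x|)$; see [8].

**Theorem 4.2.** *Each covered problem is XNL-complete when parameterized by the number of blocks. In particular, it is W[t]-hard for every $t$.*

*Proof.* For membership, store the positions of the agent and the blocks, and guess moves.

For hardness, a problem in XNL is decided by a standard machine with $f(\kappa)\lceil\log_2|x|\rceil$ bits of main tape, for some computable $f$. Apply Theorem 4.1 with $m=f(\kappa)$ and $\beta=\lceil\log_2|x|\rceil$. The board has $f(\kappa)+O(1)$ blocks and $O(f(\kappa)|x|)$ squares.

Finally, the weighted satisfiability problems that define W[t] are in XNL. ∎

### 4.3 Tight Bounds

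**Theorem 4.3.** *There is a constant $c$ such that, for each covered problem, each $b>c$ and each $n\ge cb$, some solvable board with at most $n$ squares and $b$ blocks needs at least*
$$\left(\frac{n}{cb}\right)^{b-c}$$
*pulls or pushes. Every solvable board with at most $n$ squares and $b$ blocks has a solution with at most $n(en/b)^b$ moves.*

*Proof.* A shortest solution repeats no configuration, and there are at most $n\binom nb$ configurations. This gives the upper bound.

For the lower bound, let $M$ count through all values of its main tape and then accept. Apply Theorem 4.1 with empty input and $m=b-c_M$. The board has at most $\gamma b2^\beta$ squares, for a constant $\gamma$. Take $c\ge\max(2\gamma,c_M)$, and take the largest $\beta$ with $\gamma b2^\beta\le n$. Then $\beta\ge1$ and $2^\beta\ge n/(cb)\ge1$. Every solution has at least $2^{m\beta}$ pulls or pushes. ∎

In the next theorem, a machine has a read-only input and any fixed number of binary work tapes. Its space is the total number of work cells that it visits. The proof uses Žák's delayed diagonalization [18].

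**Theorem 4.4.** *There is a constant $c$ such that, for each fixed $b>c$, each covered problem with $b$ blocks can be decided nondeterministically with $(b+c)\log_2n+O(1)$ bits, but not with $(b-c)\log_2n+O(1)$ bits.*

*Proof.* The upper bound is the algorithm of Theorem 4.2.

For the lower bound, let $t_0=1$ and $t_{i+1}=2^{2^{t_i}}$. Write $D_\lambda$ for the description of a machine $D$ padded to length $\lambda$. Define a standard machine $U$ that acts as follows on input $D_\lambda$.

- If $\lambda$ is not one of the $t_i$, it simulates $D$ on $D_{\lambda+1}$. It keeps the work tapes of $D$ on its main tape. It keeps their boundaries, the head positions and the state on its auxiliary tape.
- If $\lambda=t_{i+1}$, it uses Savitch's algorithm [16] on its auxiliary tape to decide whether $D$ accepts $D_{t_i+1}$ within $t_i$ bits. It gives the opposite answer.

In both cases, $U$ rejects if it runs out of space or an input is malformed.

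Fix $m$, and let $Q_m$ be the language that $U$ accepts with $m\lceil\log_2\lambda\rceil$ bits of main tape on inputs of length $\lambda$. Suppose a machine $D$ decides $Q_m$ with $(m-1)\log_2\lambda+O(1)$ bits. For large $\lambda$, machine $U$ has enough space on input $D_\lambda$. So for large $i$, the first rule makes the answers of $D$ on $D_{t_i+1},\dots,D_{t_{i+1}}$ all equal, while the second rule makes the first and last differ. Hence no such $D$ exists.

Theorem 4.1 reduces $Q_m$ to boards with $b=m+c_U$ blocks and $O(m\lambda)$ squares. We can run a puzzle algorithm on such a board by recomputing its symbols on demand. This costs $a\log_2\lambda+O(1)$ extra bits, where $a$ does not depend on $m$. With $c\ge c_U+a+1$, an algorithm using $(b-c)\log_2n+O(1)$ bits would yield the impossible machine $D$. ∎

The Strong Exponential Time Hypothesis (SETH) [10] implies that, for no $\varepsilon>0$, satisfiability of CNF formulas $\varphi$ with $v$ variables can be decided in time $2^{(1-\varepsilon)v}|\varphi|^{O(1)}$.

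**Corollary 4.5.** *Assume SETH. There is a constant $c$ such that, for each fixed $b>c$ and each covered pulling problem, whether the agent can reach the goal among $b$ blocks cannot be decided in time $O(n^{b-c})$.*

*Proof.* Let $M$ guess an assignment on its main tape and check $\varphi$. Put $c=c_M+1$, $m=b-c_M$ and $\beta=\lceil v/m\rceil$. The board has $O(|\varphi|+2^{v/m})$ squares. An algorithm with running time $O(n^{m-1})$ would decide satisfiability in time $2^{(1-1/m)v}|\varphi|^{O(1)}$. ∎

A *run-length encoded* board is a left-to-right list of explicitly drawn rectangles of equal height, each with a repetition count written in binary.

**Corollary 4.6.** *There is a constant $c$ such that each covered problem is PSPACE-complete on run-length encoded boards with $c$ blocks.*

*Proof.* Positions have polynomially many bits, so the problem is in NPSPACE $=$ PSPACE [16].

For hardness, let $M$ decide a PSPACE-complete language with $\beta=|x|^{O(1)}$ bits of main tape, and take $m=1$. Group the slabs of Theorem 4.1 into sixes, one group per tape symbol. Apart from polynomially many groups at the two ends, every group encodes blanks on both lines and contains no block. These groups are identical, so a run-length encoding of the board can be written in polynomial time. ∎

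## 5 Open Problems

1. What is the parameterized complexity of Pull!-kF? Our construction needs a thin wall only at the A corners of the rings. We do not know whether the problem becomes fixed-parameter tractable without thin walls.
2. What happens with gravity? Blocks can then no longer circulate around a ring. Does every solvable board have a solution of length $f(b)\,n^{O(1)}$?
3. Does Theorem 4.1 hold for reaching a goal by pushing? Our reversal argument uses the targets of Sokoban to fix the final configuration. The checkable gadgets of [3] might replace them.
4. How small can the constants $c$ be? In particular, how few blocks suffice in Corollary 4.6?
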